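\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}

\def\d{{\bm{d}}}
\def\g{{\bm{g}}}
\def\s{{\bm{s}}}
\def\u{{\bm{u}}}
\def\x{{\bm{x}}}
\def\y{{\bm{y}}}
\def\yhat{\widehat{\y}}
\def\ar{{\mathrm{AR}}}
\def\greedy{{\mathrm{greedy}}}
\def\sampling{{\mathrm{sampling}}}
\def\cM{{\mathcal{M}}}
\def\cV{{\mathcal{V}}}
\def\cY{{\mathcal{Y}}}
\def\EE{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\RR{{\mathbb{R}}}

\title{On the Descent Property of Moment Matching\\
for Autoregressive Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregressive language model can be updated by contrasting a ground-truth
sequence with its own generations. Blondel, Sander, Vivier-Ardisson, Liu and
Roulet recently proved that this moment matching update is, in function space,
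a descent direction for the negative log-likelihood. Their proof converts the
model into an energy-based one and shows that the Jacobian of the conversion is
positive definite. Is there a direct explanation? We give a proof of a few
lines: the update raises the logit of every correct token and lowers all the
others. The same argument shows that the loss of the training pair decreases
for every step size. We also obtain their negative results, that the greedy and
sampling based losses are nonconvex and unbounded below, from one identity,
which describes the effect of adding a constant to the logits at a single
prefix. All proofs start from the definitions.
\end{abstract}

\section{Introduction}

Autoregressive (AR) language models are fitted on ground-truth prefixes, by
\textbf{teacher forcing} \citep{williams1989}, but they generate text from
prefixes of their own making. This discrepancy suggests bringing the decoder
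into the training objective.

\citet{blondel2026} examine this idea and reach two conclusions. First, the
natural losses built from greedy decoding and from sampling are
\textbf{unbounded below} (their Propositions 2 and 3). Second, stopping the
gradient through the sampler gives an update that derives from no loss (their
Proposition 5) and is nevertheless a \textbf{descent direction} for the teacher
forcing loss in function space (their Proposition 7).

We take the descent property as the main theorem, since it is the result to
which their analysis builds. The only proof we know of is theirs. It relies on
an equivalence between AR models and energy-based models (EBMs)
\citep{blondel2025}, followed by a sequence of operator estimates.

Can the theorem be read directly from the update? We show that it can, and we
treat the negative results in the same spirit.
\begin{itemize}
\item After recalling the definitions (Section~\ref{sec:background}), we prove
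the descent property by inspecting the \textbf{signs} of the update
(Section~\ref{sec:signs}). No EBM, Jacobian or norm estimate is involved, and
the conclusion extends to every step size.

\item The original argument also applies to averages over targets. We recover
this consequence by \textbf{expanding one square}, and obtain a lower bound
whose constant does not depend on the sequence length
(Section~\ref{sec:averages}).

\item We derive the negative results from a \textbf{shift of the logits} at one
prefix (Section~\ref{sec:shifts}). The argument handles both losses at once and
needs no Gumbel noise.
\end{itemize}

\paragraph{Notation.}

Our symbols are those of \citet{blondel2026}. The vocabulary is
$\cV \coloneqq \{1,\dots,V\}$, outputs belong to $\cY \coloneqq \cV^T$, and
$\oplus$ is concatenation. We take $V \ge 2$, since all losses and directions
below vanish when $V=1$. Throughout, $\x$ is an arbitrary prompt,
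$\y \in \cY$ is an arbitrary target, and
$\s_t \coloneqq \x \oplus (y_1,\dots,y_{t-1})$ is the ground-truth prefix at
step $t$. Inner products and norms are Euclidean.

\section{Background}
\label{sec:background}

This section collects the definitions we need, all taken from
\citet{blondel2026}.

\subsection{Autoregressive models in function space}

A \textbf{state} is a sequence $\s = \x \oplus \u$, where $\u$ is a string of
length $0 \le |\u| < T$. In function space, the parameter is a table $q$ holding
one real \textbf{logit} $q(\s,a)$ for each state $\s$ and token $a \in \cV$.
It determines
\[
V_q(\s) \coloneqq \log \sum_{a \in \cV} e^{q(\s,a)},
\qquad
\pi_q(a|\s) \coloneqq e^{q(\s,a) - V_q(\s)},
\qquad
p^\ar_q(\y|\x) \coloneqq \prod_{t=1}^T \pi_q(y_t|\s_t).
\]
Every sequence in $\cY$ has positive probability.

\paragraph{Teacher forcing loss.}

The negative log-likelihood is
\begin{equation}
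L^\ar_q(\x,\y) \coloneqq -\log p^\ar_q(\y|\x)
= \sum_{t=1}^T \log\Big(1 + \sum_{a \ne y_t} e^{q(\s_t,a) - q(\s_t,y_t)}\Big).
\label{eq:nll}
\end{equation}

\subsection{Sequence-level directions and losses}

\paragraph{Moment matching direction.}

Let $\phi(\x,\y)$ be the table equal to $1$ on the $T$ distinct pairs
$(\s_t,y_t)$ and to $0$ elsewhere. The moment matching direction is
\begin{equation}
\d_q(\x,\y) \coloneqq
\EE_{Y \sim p^\ar_q(\cdot|\x)}\big[\phi(\x,Y)\big] - \phi(\x,\y).
\label{eq:direction}
\end{equation}

\paragraph{Decoding-aware losses.}

Greedy decoding starts from $\x$ and appends, $T$ times, the token of largest
logit at the current state, with ties broken in a fixed order. Denote its output
by $\yhat_q$, and let $R_q(\x,\y) \coloneqq \sum_{t=1}^T q(\s_t,y_t)$.
The two losses are
\begin{align}
L^\greedy_q(\x,\y) &\coloneqq R_q(\x,\yhat_q) - R_q(\x,\y),
\label{eq:greedy} \\
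L^\sampling_q(\x,\y) &\coloneqq
\EE_{Y \sim p^\ar_q(\cdot|\x)}\Big[\sum_{t=1}^T V_q(\x \oplus Y_{<t})\Big]
- R_q(\x,\y).
\label{eq:sampling}
\end{align}

\section{Moment matching as a descent direction}
\label{sec:descent}

In this section, we establish the main theorem. We then turn to averages over
targets.

\subsection{Descent from the signs of the update}
\label{sec:signs}

The direction \eqref{eq:direction} is a table of probabilities minus a table of
zeros and ones. It is therefore negative on the ground-truth pairs and positive
everywhere else. A step along $-\d_q$ \textbf{raises every correct logit and
lowers every other logit}, so each exponent in \eqref{eq:nll} goes down.

\begin{proposition}[Descent direction, for every step size]
\label{prop:descent}
For all $T \ge 1$, all $q$ and all $(\x,\y)$,
\[
-\big\langle \d_q(\x,\y), \nabla_q L^\ar_q(\x,\y) \big\rangle < 0.
\]
Moreover, $\eta \mapsto L^\ar_{q - \eta\,\d_q(\x,\y)}(\x,\y)$ is strictly
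decreasing on $\RR$.
\end{proposition}
Appendix~\ref{proof:descent} writes out the argument. The displayed inequality
is Proposition 7 of \citet{blondel2026}.

\paragraph{Comparison with the original proof.}

\citet{blondel2026} introduce a soft Bellman map $\cM$ from logits to rewards,
and invoke \citet{blondel2025} to identify the resulting EBM with the AR model.
They deduce that $\nabla_q L^\ar_q = \partial\cM(q)^* \d_q$, compute
$\partial\cM(q)$, and bound its off-diagonal blocks by Jensen's inequality.
Positive definiteness then follows from the Cauchy--Schwarz and AM--GM
inequalities and a study of the equality case. These estimates serve to control
cross terms between consecutive steps, for an arbitrary table. For the table
$\d_q$ there is no cancellation to control: the inner product is a sum of
positive terms, displayed in \eqref{eq:derivative}.

\paragraph{Other decoders.}

The law of $Y$ plays almost no role. Replace it in \eqref{eq:direction} by any
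distribution on $\cY$ with $\PP(Y=\y)<1$. The resulting table $\d$ still
satisfies $\d(\s_t,y_t) \le 0 \le \d(\s_t,a)$ for $a \ne y_t$, and
$\d(\s_T,y_T) = \PP(Y=\y)-1 < 0$. Along $-\d$, no exponent in \eqref{eq:nll}
increases and those with $t=T$ have negative slope, so
Proposition~\ref{prop:descent} remains true. This covers a single sampled or
greedy sequence, whenever it differs from $\y$.

\paragraph{Related work.}

With a single decoded sequence, $-\d$ has the form of the structured perceptron
update \citep{collins2002}. The monotonicity of a softmax probability in the
logit differences is standard. It is used, for example, to analyze an unlearning
step in Theorem 4.3 of \citet{relocation}. Our contribution is to observe that
it suffices for the descent theorem.

\subsection{Averaging over targets}
\label{sec:averages}

The theorem of \citet{blondel2026} concerns one pair $(\x,\y)$, and
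Proposition~\ref{prop:descent} proves it in full. By linearity, their proof also
gives descent for an average over targets. Signs no longer settle this case,
because a token may be correct for one target and incorrect for another. A short
computation does.

\begin{proposition}[Descent for a distribution of targets]
\label{prop:average}
Let $\rho$ be any distribution on $\cY$, and set
$\d \coloneqq \EE_{Y \sim \rho}[\d_q(\x,Y)]$ and
$\g \coloneqq \EE_{Y \sim \rho}[\nabla_q L^\ar_q(\x,Y)]$. Then
\[
\langle \d, \g \rangle \ge
\tfrac12 \|\g\|^2 + \tfrac12 \big\|p^\ar_q(\cdot|\x) - \rho\big\|^2.
\]
\end{proposition}
The computation is in Appendix~\ref{proof:average}. Thus $-\d$ is a descent
direction for the expected loss unless the model already equals $\rho$.

\paragraph{Related work.}

This proof is closer to the original one. Its only inequality is the contraction
property of \citet{blondel2026}, in adjoint form and applied to a single table.
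Similar arguments are classical for temporal difference learning, whose expected
update is not a gradient in general either. See \citet{tsitsiklis1997} for the
contraction argument, and \citet{ollivier2018} and \citet{liu2020} for
refinements obtained by expanding a square.

\subsection{Limitations}

Like the original theorem, these results hold in function space. They give no
guarantee when the logits share parameters, as they do in a Transformer. The
statements about arbitrary step sizes and decoders concern only the loss of the
pair used for the update.

\section{Negative results from a shift of the logits}
\label{sec:shifts}

In this section, we assume $T \ge 2$. (For $T=1$, \eqref{eq:greedy} and
\eqref{eq:sampling} are the perceptron and logistic losses, which are convex and
nonnegative.) Let $h$ be the table with $h(\x \oplus y_1, a) = 1$ for all
$a \in \cV$, and zeros elsewhere. Passing from $q$ to $q + ch$ adds the same
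constant $c$ to all the logits at one state. This changes \textbf{neither the
sampler nor the greedy decoder}.

\subsection{Greedy and sampling based losses}

The ground truth always collects the added constant, whereas the decoded
sequence collects it only if its first token is $y_1$. Let $\varepsilon(q)$ be
the probability that this first token is wrong:
\[
\varepsilon(q) \coloneqq
\begin{cases}
\mathbf{1}\{(\yhat_q)_1 \ne y_1\} & \text{for greedy decoding,} \\
1 - \pi_q(y_1|\x) & \text{for sampling.}
\end{cases}
\]

\begin{proposition}[Flaws of both losses]
\label{prop:flaws}
Let $L_q$ denote $L^\greedy_q(\x,\y)$ or $L^\sampling_q(\x,\y)$.
For all $q$ and all $c \in \RR$,
\begin{equation}
L_{q+ch} = L_q - c\,\varepsilon(q).
\label{eq:shift}
\end{equation}
As functions of $q$, both losses are unbounded below and nonconvex, and the
greedy loss is discontinuous.
\end{proposition}
We prove this in Appendix~\ref{proof:flaws}. It contains Propositions 2 and 3 of
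\citet{blondel2026}. It also shows that, from \textbf{every} $q$, the sampling
based loss can be sent to $-\infty$ without changing the model distribution.

\paragraph{Related work.}

\citet{blondel2026} use four separate constructions with $T=V=2$, and evaluate
the sampling based loss through Gumbel perturbations. They trace the divergence
of the greedy loss to search errors, known to harm the perceptron
\citep{huang2012}. Their unboundedness examples raise one logit at the state
$\x \oplus y_1$. We raise all the logits at that state, which freezes the
decoder and makes the loss affine in $c$. The invariance of a policy under such
shifts is well known. It underlies potential-based reward shaping
\citep{ng1999}, and \citet{wang2022} use it to train an AR model as an EBM.

\subsection{Moment matching is not a gradient}

The shift leaves $\d_q$ unchanged. This yields Proposition 5 of
\citet{blondel2026}, whose original proof, by asymmetry of the Jacobian of
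$\d_q$, is also short.

\begin{proposition}[No underlying loss]
\label{prop:no_loss}
No differentiable function $F$ satisfies $\nabla F(q) = \d_q(\x,\y)$ for all $q$.
\end{proposition}
The proof is in Appendix~\ref{proof:no_loss}.

\section{Conclusion}

We revisited the analysis of sequence-level supervised learning by
\citet{blondel2026}. Their descent theorem holds because probabilities lie
between $0$ and $1$: the moment matching update favors each correct token over
all of its competitors. Their negative results hold because the two losses
depend on the common level of the logits at a state, which both decoders ignore.
The connections with EBMs and Gumbel perturbations remain useful for
interpreting these results, but neither is needed to prove them.

\appendix

\section*{Appendix}

\section{Proofs}

\subsection{Descent direction (Proof of Proposition~\ref{prop:descent})}
\label{proof:descent}

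Write $\d \coloneqq \d_q(\x,\y)$. Each entry of $\EE[\phi(\x,Y)]$ is the
probability that $Y$ begins with a given nonempty string. It lies in $(0,1)$,
since $Y$ has full support and $V \ge 2$. Subtracting $\phi(\x,\y)$ gives
\[
\d(\s_t,y_t) < 0 < \d(\s_t,a)
\qquad \text{for all $t$ and all $a \ne y_t$.}
\]
Differentiating \eqref{eq:nll}, we therefore get, for every $\eta \in \RR$,
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}\eta} L^\ar_{q-\eta\d}(\x,\y)
= -\sum_{t=1}^T \sum_{a \ne y_t}
\pi_{q-\eta\d}(a|\s_t)\,\big(\d(\s_t,a) - \d(\s_t,y_t)\big) < 0.
\label{eq:derivative}
\end{equation}
At $\eta = 0$, the left-hand side is
$-\langle \d, \nabla_q L^\ar_q(\x,\y) \rangle$. \qed

\subsection{Distributions of targets (Proof of Proposition~\ref{prop:average})}
\label{proof:average}

For a string $\u$ with $0 \le |\u| \le T$, let $\mu(\u)$ and $\nu(\u)$ be the
probabilities of beginning with $\u$ under $p^\ar_q(\cdot|\x)$ and under $\rho$,
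respectively. Their difference $\Delta \coloneqq \mu - \nu$ vanishes on the empty
string and equals $p^\ar_q(\cdot|\x) - \rho$ on strings of length $T$.

Consider a state $\s = \x \oplus \u$. From \eqref{eq:direction} and from
$L^\ar_q(\x,\y) = \sum_t \big(V_q(\s_t) - q(\s_t,y_t)\big)$, we have
\begin{align*}
\d(\s,a) &= \mu(\u)\,\pi_q(a|\s) - \nu(\u \oplus a) = \Delta(\u \oplus a), \\
\g(\s,a) &= \nu(\u)\,\pi_q(a|\s) - \nu(\u \oplus a).
\end{align*}
Hence $\|\d\|^2 = \sum_{1 \le |\u| \le T} \Delta(\u)^2$ and
$(\d-\g)(\s,a) = \Delta(\u)\,\pi_q(a|\s)$. Since $\sum_a \pi_q(a|\s)^2 \le 1$,
\[
\|\d - \g\|^2
\le \sum_{0 \le |\u| < T} \Delta(\u)^2
= \|\d\|^2 - \big\|p^\ar_q(\cdot|\x) - \rho\big\|^2.
\]
Expanding the square on the left gives the claim. \qed

\subsection{Flaws of both losses (Proof of Proposition~\ref{prop:flaws})}
\label{proof:flaws}

\paragraph{Shift identity.}

Adding $ch$ to $q$ leaves $\pi_q$ and $\yhat_q$ unchanged. For any
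$\y' \in \cY$, it adds $c\,\mathbf{1}\{y'_1 = y_1\}$ both to $R_q(\x,\y')$ and to
$\sum_t V_q(\x \oplus \y'_{<t})$. In each of \eqref{eq:greedy} and
\eqref{eq:sampling}, the first term thus gains $c\,(1-\varepsilon(q))$, while
$R_q(\x,\y)$ gains $c$. This proves \eqref{eq:shift}.

\paragraph{Unboundedness.}

Let $q^\pm$ be the table with $q^\pm(\x,y_1) = \pm 1$ and zeros elsewhere. For
both decoders, $\varepsilon(q^-) > \varepsilon(q^+) \ge 0$. By \eqref{eq:shift},
$L_{q^- + ch} \to -\infty$ as $c \to +\infty$.

\paragraph{Nonconvexity.}

Convexity would imply, for every $c$,
\[
2 L_{(q^- + q^+)/2}
\le L_{q^- + ch} + L_{q^+ - ch}
= L_{q^-} + L_{q^+} - c\,\big(\varepsilon(q^-) - \varepsilon(q^+)\big),
\]
which fails for large $c$.

\paragraph{Discontinuity.}

For greedy decoding, the function $q \mapsto L_q - L_{q+h} = \varepsilon(q)$ has
range $\{0,1\}$. By the intermediate value theorem it is not continuous, so
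neither is $q \mapsto L_q$. \qed

\subsection{No underlying loss (Proof of Proposition~\ref{prop:no_loss})}
\label{proof:no_loss}

We omit the arguments $(\x,\y)$ of $\d_q$, and suppose that $\nabla F(q) = \d_q$
for all $q$. Since $\d_{q+ch} = \d_q$ for every $c$, the function
$G(q) \coloneqq F(q+h) - F(q)$ has zero gradient, and so is constant. On the
other hand, $\langle \phi(\x,\y'), h \rangle = \mathbf{1}\{y'_1 = y_1\}$ for all
$\y' \in \cY$, which gives
\[
G(q) = \int_0^1 \langle \d_{q+ch}, h \rangle \,\mathrm{d}c
= \langle \d_q, h \rangle
= \pi_q(y_1|\x) - 1.
\]
This is not constant in $q$, a contradiction. \qed

\end{document}
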